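# LOWER BOUNDS FOR A GENERAL MARKOV DECISION METHOD, WITH AN APPLICATION TO A CONTROLLED QUEUEING SYSTEM

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

0. INTRODUCTION
1. THE NUMBER OF ITERATIONS OF THE METHOD
   - 1.1. The finite model
   - 1.2. Basic tools
   - 1.3. An example with three targets
   - 1.4. Proofs of the Lemmas 1.2 and 1.3
2. APPLICATION TO A CONTROLLED QUEUEING SYSTEM
   - 2.1. The two algorithms for the switch-over policy
   - 2.2. The number of iterations

REFERENCES

## 0. INTRODUCTION

This paper concerns the speed of the average-cost policy iteration method of De Leve (1964), in the form given by De Leve and Tijms (1974), hereafter called [LT]. In this method a natural process is controlled by interventions. An iteration evaluates the current policy, improves it, and then applies a *cutting operation*, which solves an optimal stopping problem exactly.

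Call a state a *target* if some intervention leads to it. However large the state space is, the evaluation of a policy reduces to one linear equation per target. The method is therefore most attractive when there are few targets. Its convergence is proved in [LT], where finite termination for finite models is credited to Weeda (1974). We ask whether, for a fixed number of targets, these results can be improved to a bound that is polynomial in the number of states.

The answer is negative. For finite models with one target and at most one intervention per state a linear bound is easy. With **three targets** we construct a model with $12n+24$ states in which the method, from a specified initial policy, passes through $2^n$ non-optimal policies. The model satisfies all assumptions of [LT], and its natural process never revisits a state. The delay is due entirely to the cutting operation: in each of these iterations the improvement operation finds an optimal policy, which is then discarded in all but possibly the last. Some of the data have exponentially many digits. Thus the example shows that the method is not strongly polynomial, but it does not exclude a bound polynomial in the binary length of the data.

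A similar effect occurs, with fixed data, in the M|G|1 queue with two service types for which [LT] gives two algorithms. Suppose that type 1 is the slower type and has traffic intensity $\lambda/\mu<1$. From an initial policy with upper switch-over level $I$ and a fixed lower level, the first algorithm needs $(1+o(1))\,I\ln(\mu/\lambda)/\ln I$ iterations. The second, which recomputes the average cost before cutting, needs a bounded number. That the second algorithm tends to be faster is reported in [LT] on numerical grounds.

For the method of Howard (1960), exponential lower bounds were proved by Fearnley (2010) and, for deterministic problems with a bounded number of actions per state, by Zhong and Ye (2026). Their data have polynomial length, but the number of equations grows with the example. This is unavoidable there, since $k$ states with $m$ actions each allow only $m^k$ policies. Here the number of equations stays equal to three. Akian and Gaubert (2013) give a strongly polynomial bound for policy iteration when the mean return time to a fixed state is bounded; no such bound holds uniformly in our examples.

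The view of policy iteration as Newton's method, which underlies section 1.2, is classical (cf. Puterman and Brumelle (1979)). The repeated halving in our example is related to the polygon construction of Ben-Tal and Nemirovski (2001). A jump from linearly to exponentially many optimal solutions when a second parameter is admitted is known for minimum cuts (Allman, Lo and McCormick (2022)). Here the halving must be done by stopping decisions alone, and the method itself must be made to visit the solutions one after another.

Chapter 1 treats the general method. Sections 1.1 and 1.2 put it in a convenient form, section 1.3 gives the example, and section 1.4 proves two lemmas used there. Chapter 2 treats the queue.

## 1. THE NUMBER OF ITERATIONS OF THE METHOD

### 1.1. *The finite model.*

We consider models with the following properties.

PROPERTY 1. *The state space $X$ is finite. The natural process is a continuous-time Markov chain which, with probability 1, is absorbed in a given set $A_0$. A visit to $x\notin A_0$ has mean length $m(x)>0$ and expected cost $c(x)\ge0$, and is followed by a jump to $y$ with probability $p(x,y)$.*

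PROPERTY 2. *In each state $x$ of a set $X_0\supseteq A_0$ there is exactly one intervention, and elsewhere there is none. It costs $K(x)\ge0$ and moves the system at once to a target $T(x)\notin X_0$. It is compulsory in $A_0$ and optional in $X_0\setminus A_0$.*

A *policy* is identified with the set $A$ of states in which it intervenes, so $A_0\subseteq A\subseteq X_0$. Since no target lies in $X_0$, every such set is admissible in the sense of [LT].

PROPERTY 3. *There is a state in $A_0$ which is reached with probability 1 from every state under every policy.*

Such a model satisfies the assumptions 1–10 of [LT]. Those on regeneration follow from property 3 and finiteness, and the others follow from the properties 1 and 2.

We recall the method. Let $k_0(x)$ and $t_0(x)$ be the expected cost and time until the natural process, started in $x$, is absorbed. Let $S[x,A]$ be the first state of $A$ that it visits. For $x\in X_0$ put

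$$k(x)=K(x)+k_0(T(x))-k_0(x),\qquad t(x)=t_0(T(x))-t_0(x).$$

An iteration starting from the policy $A$ has three parts.

(a) *Value determination.* Find $g$ and $v$ such that $v(x)=E\sigma(S[x,A])$ for all $x\in X$, where
$$\sigma(x)=k(x)-gt(x)+v(T(x)).$$

(b) *Policy improvement.* Put $A'=A\cup\{x\in X_0\mid \sigma(x)<v(x)\}$.

(c) *Cutting.* The next policy is the smallest $B$ that minimizes $E\sigma(S[x,B])$ for all $x$, subject to $A_0\subseteq B\subseteq A'$.

By the Theorems 1.2 and 1.7 of [LT], the number $g$ is the average cost $g(A)$, the function $v$ is unique up to an additive constant, and $g(B)\le g(A)$. The method stops when $B=A$, and then $A$ is optimal.

### 1.2. *Basic tools.*

Let $g$ be any number and $u$ any function on the targets. Put $\psi(x)=K(x)+u(T(x))$ for $x\in X_0$. For a policy $B$, let $W_B$ be the unique solution of

$$
W_B(x)=\begin{cases}\psi(x),&x\in B,\\ c(x)-gm(x)+\sum_y p(x,y)W_B(y),&x\notin B.\end{cases}\tag{1.1}
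$$

For fixed $B$ and $x$ this is an affine function of $(g,u)$. Put $W=\min_BW_B$, and define the cost of continuing in $x\notin A_0$ by

$$V(x)=c(x)-gm(x)+\sum_yp(x,y)W(y).$$

By the theory of optimal stopping of a finite absorbing chain (cf. Derman (1970)), the smallest policy $B$ with $W_B=W$ is

$$B(g,u)=A_0\cup\{x\in X_0\setminus A_0\mid \psi(x)<V(x)\}.\tag{1.2}$$

LEMMA 1.1. *Let $g$ and $v$ belong to the policy $A$, and put $u=v+k_0-gt_0$. Then*

(a) *$u=W_A$ on $X$. In particular,*
$$u(r)=W_A(r)\quad\text{for every target } r.\tag{1.3}$$

(b) *$A'=A\cup\{x\in X_0\mid\psi(x)<u(x)\}$.*

(c) *The next policy is $B(g,u)$.*

PROOF. The function $f=k_0-gt_0$ satisfies the second equation of (1.1) at every $x\notin A_0$, and $\sigma=\psi-f$ on $X_0$. Hence $W_B-f$ equals $\sigma$ on $B$ and is harmonic outside $B$. This gives

$$E\sigma(S[x,B])=W_B(x)-f(x).\tag{1.4}$$

Taking $B=A$ proves (a). Part (b) follows from $\sigma-v=\psi-u$.

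If $x\in B(g,u)\setminus A$, then $W\le W_A$ gives $\psi(x)<V(x)\le W_A(x)=u(x)$. Hence $B(g,u)\subseteq A'$. By (1.4) the cutting operation selects the smallest minimizer of $W_B$ among the policies $B\subseteq A'$, which proves (c). ∎

With one target the method is that of Dinkelbach (1967), and a standard monotonicity argument applies. We record this for comparison.

THEOREM 1.1. *In a model with the properties 1–3 and a single target, the method generates at most $|X_0\setminus A_0|+2$ different policies.*

PROOF. Normalize $u$ to vanish at the target. Then $\psi=K$, and $V$ is non-increasing in $g$. By (1.2) the set $B(g,u)$ can only grow when $g$ decreases. Hence the policies after the first form an increasing sequence of sets. ∎

### 1.3. *An example with three targets.*

We now state the main theorem.

THEOREM 1.2. *For every $n\ge1$ and $0<\varepsilon<1$ there is a model with the properties 1–3, with rational data, $12n+24$ states and three targets, whose natural process never revisits a state, such that the following holds.*

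(a) *For a suitable initial policy $B_1$, the method generates policies $B_1,B_2,\dots$ with*
$$g(B_1)>g(B_2)>\dots>g(B_{2^n})>(1-\varepsilon)g(B_1)>0.$$

(b) *The minimal average cost is 0. For every policy $A$, the policy $A'$ given by the improvement operation is optimal.*

We first describe the model. Put $M=2^{n+2}$ and

$$w_i=2^{-3M-i},\qquad \ell_i=2^{n+1-i},\qquad \rho_i=2^{\ell_i}+2^{-\ell_i},$$

$$C_0=32+\tfrac1{32},\qquad C_1=C_2=32-\tfrac1{32}.$$

A small rational number $\eta>0$ will be chosen later.

The targets are 0, 1 and 2. To each target $r$ belongs a *block* of $4n+8$ states:

$$r,\quad q,\quad s,\quad a_0,\dots,a_{n+1},\quad b_0,\dots,b_n,\quad a'_0,\dots,a'_n,\quad b'_0,\dots,b'_n.$$

We add a superscript $r$ when the block has to be indicated, and we take $A_0=\{s^0,s^1,s^2\}$. Table 1 gives the transitions and the interventions, together with auxiliary numbers $m^\circ(x)$ and $c^\circ(x)$.

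Table 1. The block of target $r$.

| state | next state in the natural process | $m^\circ$ | $c^\circ$ | intervention |
|---|---|---|---|---|
| $r$ | $s^0$ with probability $\eta$, otherwise $q$ | 0 | 0 | none |
| $q$ | $a_{n+1}$ | 0 | $-w_{n+1}C_r$ | to 0, cost 0 |
| $a_{i+1}$ | $a'_i$ and $b'_i$, each with probability $1/2$ | 0 | $-w_{i+1}\rho_i$ | none |
| $b_{i+1}$ | $a_i$ and $b_i$, each with probability $1/(2\rho_i)$, otherwise $s$ | 0 | 0 | none |
| $a'_i$ | $a_i$ | 0 | 0 | to $r$, cost $w_i\rho_i$ |
| $b'_i$ | $b_i$ | 0 | 0 | to $r$, cost $w_i\rho_i$ |
| $a_0$ | $s^{r'}$ with probability $w_0$ for each $r'\in\{1,2\}\setminus\{r\}$, otherwise $s$ | $w_0$ | 0 | none |
| $b_0$ | $s^{r'}$ with probability $2^Mw_0$ for each $r'\in\{1,2\}\setminus\{r\}$, otherwise $s$ | $2^{-M}w_0$ | 0 | none |
| $s$ | absorbing | | | to $r$, cost 0 |

At the targets put $m(r)=\eta^2$ and $c(r)=0$. At the other states outside $A_0$ put

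$$m(x)=m^\circ(x)+\eta,\qquad c(x)=c^\circ(x)+m(x)/\eta .$$

The latter costs are positive because $c^\circ>-1$. After any intervention the next state is $s^0$ with probability $\eta$. Hence the properties 1–3 hold.

We normalize $u(0)=0$ and replace $g$ by the variable $\xi=1/\eta-g$. Then

$$
c(x)-gm(x)=\begin{cases}\eta^2\xi-\eta&\text{at the targets},\\ c^\circ(x)+(m^\circ(x)+\eta)\xi&\text{at the other states outside }A_0.\end{cases}
$$

Since the natural process never revisits a state, each $W_B(x)$ is a polynomial in $(\eta,\xi,u)$ which is affine in $(\xi,u)$. Therefore $W_B$, $W$ and $V$ extend continuously to $\eta=0$. We shall calculate at $\eta=0$ and then use continuity.

Put

$$y_0=u(1)+u(2),\qquad y_1=u(2)-u(1),\qquad y_2=u(1)-u(2).$$

The first lemma says that, at suitable points of the hyperbola $\xi y_r=1$, the stopping decisions in block $r$ locate $\log_2\xi$ by bisection.

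LEMMA 1.2. *Let $\eta=0$ and $0\le j<2^n$. Consider a point with $\xi=2^{4j+1}$ and $y_r=1/\xi$. At this point $\psi\ne V$ in all the states $a'_i,b'_i$ of block $r$. If a policy $B$ takes in these states the decisions that are optimal at this point, then, identically in $(\xi,u)$,*

$$W_B(a^r_{n+1})=u(r)+w_{n+1}\,(16^{-j}\xi+16^jy_r).\tag{1.5}$$

For $0\le j\le2^n$ define the point $P_j=(\xi,u(1),u(2))$ by

$$
P_j=\begin{cases}(2^{4j+1},\,0,\,2^{-4j-1})&\text{for even }j,\\ (2^{4j+1},\,2^{-4j-1},\,0)&\text{for odd }j.\end{cases}
$$

Of the targets 1 and 2, call the one with $u=0$ at $P_j$ *low* and the other one *high*. The *decisive states* for $j$ are $q^0,q^1,q^2$ and the states $a'_i,b'_i$ of block 0 and of the low block.

LEMMA 1.3. *Let $\eta=0$ and $0\le j<2^n$.*

(a) *At $P_j$ we have $\psi\ne V$ in every decisive state.*

(b) *Say that a policy is of type $j$ if it takes in the decisive states the decisions that are optimal at $P_j$. For every such policy, the three linear equations (1.3) have $P_{j+1}$ as their unique solution.*

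Both lemmas are proved in section 1.4.

PROOF OF THEOREM 1.2. (a) By Lemma 1.3(a) and continuity, there are neighbourhoods $U_j$ of $P_j$, of radius less than 1, with the following property. For all small $\eta$ and all $j<2^n$, the policy (1.2) is of type $j$ whenever $(\xi,u)\in U_j$.

By Lemma 1.3(b), the system (1.3) of a policy of type $j$ is non-singular at $\eta=0$. For small $\eta$ it therefore has a unique solution, which lies in $U_{j+1}$. There are finitely many policies, so this holds for all of them once $\eta$ is small enough.

Take $B_1$ of type 0. By Lemma 1.1 and induction, for $1\le j\le 2^n$ the policy $B_j$ is of type $j-1$ and its value determination gives a point of $U_j$. Hence

$$|g(B_j)-(1/\eta-2^{4j+1})|<1 .$$

This yields (a) when $\eta$ is sufficiently small.

(b) All costs are non-negative. Under a policy containing $q^0$, the system moves from 0 to $q^0$ or $s^0$ and returns to 0 without any cost. Such a policy has average cost 0.

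Now let $q^0\notin A$. Then $q^0$ is recurrent and $c(q^0)>0$, so $g=g(A)>0$. By Lemma 1.1(a) and $u(s^0)=u(0)=0$,

$$0=u(0)=-g\eta^2+(1-\eta)u(q^0).$$

Hence $u(q^0)>0=\psi(q^0)$, and Lemma 1.1(b) gives $q^0\in A'$. Since always $A\subseteq A'$, every policy $A'$ contains $q^0$. ∎

REMARK 1.1. The example has $\nu=6n+9$ states with an optional intervention and needs at least $2^{(\nu-9)/6}$ iterations. The trivial upper bound, the number $2^\nu$ of policies, can therefore be improved only in the constant of the exponent, even for three targets. We leave open the case of two targets.

### 1.4. *Proofs of the Lemmas 1.2 and 1.3.*

*Proof of Lemma 1.2.* Put $\theta=4j+1$, and for real $\alpha$ put $F_\alpha=2^{-\alpha}\xi+2^\alpha y_r$. Identically in $(\xi,u)$,

$$F_{\alpha-\ell_i}+F_{\alpha+\ell_i}=\rho_iF_\alpha .\tag{1.6}$$

At the given point $F_\alpha=2^{\theta-\alpha}+2^{\alpha-\theta}$. Hence, at that point,

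$$F_\alpha-\rho_i\ \text{ has the same sign as }\ |\theta-\alpha|-\ell_i.\tag{1.7}$$

Let $J_0=[0,M]$, and for $0\le i\le n$ let $J_{i+1}$ be the half of $J_i$ containing $\theta$. For $i\le n$ the interval $J_i$ has length $2\ell_i$. Its midpoint is an even integer and so differs from $\theta$.

Put $\alpha_0=0$ and $\beta_0=M$. Let $\alpha_{i+1}$ be the endpoint of $J_i$ nearer to $\theta$, and let $\beta_{i+1}$ be the midpoint of $J_i$. Then $\alpha_i$ and $\beta_i$ are the endpoints of $J_i$. Since $J_n=[4j,4j+4]$, we have $\alpha_{n+1}=4j$.

We show by induction that, identically in $(\xi,u)$,

$$W_B(a_i)=u(r)+w_iF_{\alpha_i}\quad(i\le n+1),\qquad W_B(b_i)=u(r)+w_iF_{\beta_i}\quad(i\le n).\tag{1.8}$$

For $i=0$ this is read off from table 1. Suppose it holds for some $i\le n$.

The only optional interventions that the natural process can reach from $a_i$ or $b_i$ are in primed states of the same block. Hence $W_B=W$ in $a_i$ and $b_i$ at the given point. At that point $V-u(r)$ therefore equals $w_iF_{\alpha_i}$ in $a'_i$ and $w_iF_{\beta_i}$ in $b'_i$. In both states $\psi-u(r)=w_i\rho_i$.

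The endpoint $\alpha_{i+1}$ of $J_i$ has distance less than $\ell_i$ from $\theta$, and the other endpoint has distance more than $\ell_i$. By (1.7), continuing is strictly better in the primed state corresponding to $\alpha_{i+1}$, and stopping is strictly better in the other one. The policy $B$ takes these decisions. So, identically in $(\xi,u)$,

$$W_B(a_{i+1})-u(r)=-w_{i+1}\rho_i+\tfrac12\,(w_iF_{\alpha_{i+1}}+w_i\rho_i)=w_{i+1}F_{\alpha_{i+1}}.$$

If $i<n$, then (1.6) also gives

$$W_B(b_{i+1})-u(r)=\frac{w_i\,(F_{\alpha_i}+F_{\beta_i})}{2\rho_i}=w_{i+1}F_{\beta_{i+1}}.$$

This proves (1.8) and the strictness of all the decisions. The case $i=n+1$ of (1.8) is (1.5). ∎

*Proof of Lemma 1.3.* The model is symmetric in the targets 1 and 2, so we may assume that 1 is low and 2 is high.

(a) At $P_j$ we have $y_0=y_1=1/\xi$. Hence Lemma 1.2 applies to the blocks 0 and 1 and settles their primed states. For $r=0,1$ it also gives

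$$V(q^r)=w_{n+1}\left(2+\tfrac12-C_r\right)<0=\psi(q^r).$$

So continuing is strictly better in $q^0$ and $q^1$.

Next suppose that we continue in $q^2$ and then follow any policy until the first intervention. The terms $m^\circ(x)\xi$ and the intervention costs are non-negative. Since $M\ge8$, the terms $c^\circ(x)$ along any path have total absolute value at most

$$w_{n+1}C_2+\sum_{i=0}^nw_{i+1}\rho_i\le w_0(33+\rho_0)<2^Mw_0=2^{-2M}.$$

The first intervention leads to target 1 with probability at most $2^Mw_0=2^{-2M}$, and otherwise to target 2. Using $u(1)-u(2)=-1/\xi$ and $1<\xi<2^M$, we get

$$V(q^2)-u(2)\ge-2^{-2M}-2^{-2M}/\xi>-2^{-M}>-1/\xi=\psi(q^2)-u(2).$$

So stopping is strictly better in $q^2$.

(b) At $\eta=0$ we have $W_B(r)=W_B(q^r)$. A policy of type $j$ stops in $q^2$, so the equation (1.3) for target 2 is $u(2)=u(0)=0$. Consequently $y_0=u(1)$ and $y_1=-u(1)$.

The policy continues in $q^0$ and $q^1$. By (1.5) the other two equations are

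$$16^{-j}\xi+16^ju(1)=32+\tfrac1{32},\qquad 16^{-j}\xi-16^ju(1)=32-\tfrac1{32}.$$

Their unique solution is $\xi=2^{4j+5}$, $u(1)=2^{-4j-5}$. Together with $u(2)=0$ this is $P_{j+1}$. ∎

## 2. APPLICATION TO A CONTROLLED QUEUEING SYSTEM

### 2.1. *The two algorithms for the switch-over policy.*

We turn to the queue of section 2.2 of [LT]. The notation of this chapter is independent of that of chapter 1.

Arrivals are Poisson with rate $\lambda$. A service of type 1 is exponential with rate $\mu$, and a service of type 2 has mean $\beta$ and a finite second moment. The holding cost rate per customer is $h>0$. The cost rates for an empty system and for the two service types are $r_0,r_1,r_2\ge0$, and the switch-over cost is $K\ge0$.

The policy $(i_1,i_2)$, where $0\le i_2<i_1\le N$, changes to type 2 when the queue size rises to $i_1$ and back to type 1 when it falls to $i_2$. All data except $N$ are fixed.

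ASSUMPTION. $\lambda<\mu<1/\beta$.

That is, type 1 is stable on its own and is the slower type. This holds in the numerical examples of [LT] with $\lambda=0.8$, $0.9$ and $1.0$.

By formula (2.6) of [LT], the average cost of a policy is

$$g(i_1,i_2)=\frac{K+k(i_1)-k(i_2)}{t(i_1)-t(i_2)}.\tag{2.1}$$

Additive constants in $k$ and $t$ play no role. Collecting terms in the expressions in section 2.2.1 of [LT], we may take

$$t(i)=c\,\omega^i-di,\qquad k(i)=\gamma\,t(i)-Q(i),\qquad Q(i)=ai^2+bi.\tag{2.2}$$

Here $b$ is a constant whose value is not needed, and

$$\omega=\frac\mu\lambda,\qquad c=\frac{\mu}{(\mu-\lambda)^2},\qquad d=\frac1{\mu-\lambda}-\frac{\beta}{1-\lambda\beta},\qquad a=\frac{hd}2,$$

$$\gamma=r_0\Big(1-\frac\lambda\mu\Big)+r_1\frac\lambda\mu+\frac{h\lambda}{\mu-\lambda}.$$

None of these numbers depends on $N$. The assumption gives $\omega>1$, $d>0$ and $a>0$. Since $c(\omega-1)>1/(\mu-\lambda)>d$, the sequence $t(i)$ is strictly increasing.

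The number $\gamma$ is the average cost of always using type 1. We define the *saving* of a policy by

$$e(i_1,i_2)=\gamma-g(i_1,i_2)=\frac{Q(i_1)-Q(i_2)-K}{t(i_1)-t(i_2)}.\tag{2.3}$$

For the current policy $(i_1,i_2)$, with average cost $g$ and saving $e$, put

$$\phi(i)=k(i)-gt(i)=e\,t(i)-Q(i).$$

By (2.1) we have $\phi(i_2)=\phi(i_1)+K$. In this notation an iteration of *algorithm 1* of [LT] reads as follows.

(a) *Policy improvement.* Let $j_2$ be the largest integer in $[i_2,i_1)$ such that $\phi(i)>\phi(i_2)$ for all $i_2<i\le j_2$. Let $j_1$ be the smallest integer in $(j_2,i_1]$ such that $\phi(i)<\phi(i_1)$ for all $j_1\le i<i_1$.

(b) *Cutting.* Let $k_2$ be the largest integer maximizing $\phi$ on $[0,j_2]$, and let $k_1$ be the smallest integer minimizing $\phi$ on $[j_1,N]$. The next policy is $(k_1,k_2)$.

(The printed step 1 of [LT] omits a term $v(i_1)$ in one test. We follow the derivation that precedes it.)

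*Algorithm 2* differs only in that the cutting uses the function $k-g(j_1,j_2)t$ instead of $\phi$.

Both algorithms stop when the policy is unchanged. It is shown in section 2.2.2 of [LT] that every change of policy strictly lowers the average cost, and that in algorithm 2 we have $g(k_1,k_2)\le g(j_1,j_2)\le g(i_1,i_2)$.

### 2.2. *The number of iterations.*

THEOREM 2.1. *Suppose that $\lambda<\mu<1/\beta$.*

(a) *Fix $i_2\ge0$. From the policy $(I,i_2)$, algorithm 1 performs*
$$(1+o(1))\,\frac{I\,\ln(\mu/\lambda)}{\ln I}$$
*iterations as $I\to\infty$, uniformly in $N\ge I$.*

(b) *From any fixed policy with average cost at least $\gamma$, algorithm 1 performs $(1+o(1))\,N\ln(\mu/\lambda)/\ln N$ iterations as $N\to\infty$.*

(c) *In both cases the number of iterations of algorithm 2 is bounded independently of $I$ and $N$.*

We need two lemmas.

LEMMA 2.1. *Let $\delta>0$. Once the current policy has saving at least $\delta$, the number of further iterations of either algorithm is bounded by a constant depending only on $\delta$ and the fixed data.*

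PROOF. Uniformly in $i_2$, the numerator in (2.3) is $O(i_1^2)$. The denominator is at least $t(i_1)-t(i_1-1)$, which grows exponentially. Hence only finitely many pairs $(i_1,i_2)$ have saving at least $\delta$, even without the restriction $i_1\le N$. Every change of policy strictly increases the saving, so the lemma follows. ∎

Let $L\ge0$ be any integer such that $Q(i+1)-Q(i)\ge1$ for all $i\ge L$. Choose an integer $L'>L$ such that $Q(L')\ge Q(i)+K+1$ for $0\le i\le L$.

The next lemma shows that the improvement operation brings a high upper level down to a bounded one, after which the cutting operation of algorithm 1 moves it almost all the way back.

LEMMA 2.2. *There is a constant $I_0$ such that the following holds for every policy $(I,i_2)$ with $i_2\le L$ and $I_0\le I\le N$.*

(a) *The saving is positive, and $j_2<j_1\le L'$.*

(b) *In algorithm 1 we have $k_2\le L$, $I/2<k_1<I$, and $k_1=I-\log_\omega I+O(1)$, uniformly in $N$.*

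PROOF. Throughout, $I$ is taken sufficiently large. By (2.2) and (2.3), uniformly in $i_2\le L$,

$$e=(a/c+o(1))\,I^2\omega^{-I}.\tag{2.4}$$

So $e>0$, and $\phi\to-Q$ on every bounded range as $I\to\infty$. By the choice of $L'$,

$$\phi(L')<\phi(i)-K\qquad\text{for }0\le i\le L.\tag{2.5}$$

Taking $i=i_2$ gives $\phi(L')<\phi(I)$.

The increment $\phi(i+1)-\phi(i)$ is the value at $x=i$ of

$$D(x)=ec(\omega-1)\omega^x-ed-a(2x+1)-b .$$

This function is strictly convex, is negative at $L$, and tends to infinity. It therefore has exactly one zero $x^*$ in $[L,\infty)$, and on this half-line it is negative before $x^*$ and positive after it.

For fixed real $s$, relation (2.4) gives

$$D(I-\log_\omega I+s)=aI\,\{(\omega-1)\omega^s-2+o(1)\}.$$

The right side is negative for a suitable fixed $s$ and positive for another. Hence $x^*=I-\log_\omega I+O(1)$.

Put $J=\lceil x^*\rceil$. Then $\max(L',I/2)<J<I-1$. On the integers, $\phi$ is strictly decreasing on $[L,J]$, non-decreasing from $J$ on, and strictly increasing from $J+1$ on. Together with $\phi(L')<\phi(I)$ this yields

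$$\phi(i)<\phi(I)\qquad\text{for }L'\le i<I.\tag{2.6}$$

By (2.5) we have $\phi(L')<\phi(i_2)$, so $j_2<L'$. Then (2.6) gives $j_1\le L'$. This proves (a).

Since $j_2<L'$ and $\phi$ is strictly decreasing on $[L,L']$, we have $k_2\le L$. The integer $J$ is the smallest minimizer of $\phi$ on $[L,\infty)$. By (2.5) it is also the smallest minimizer on $[0,\infty)$. As $j_1\le J\le N$, we get $k_1=J$, which proves (b). ∎

PROOF OF THEOREM 2.1. (a) Choose $L\ge i_2$ and $I_0\ge4$. By Lemma 2.2(b), the lower level stays at most $L$ as long as the upper level is at least $I_0$. Let the successive upper levels be

$$I=I_1>I_2>\dots>I_\nu\ge I_0>I_{\nu+1}.$$

Put $G(x)=x/\log_\omega x$, so that $G'(x)=(1+o(1))/\log_\omega x$. By Lemma 2.2(b) and the mean value theorem,

$$G(I_p)-G(I_{p+1})\to1\qquad\text{as }I_p\to\infty .$$

The number of levels below any fixed bound is bounded. Summation over $p$ therefore gives $\nu=(1+o(1))G(I)$.

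The $\nu$-th policy has upper level less than $2I_0$, lower level at most $L$, and positive saving. It thus belongs to a fixed finite set of policies with positive saving. By Lemma 2.1 only a bounded number of iterations remains.

(b) Now $e\le0$. Hence $\phi=et-Q$ is strictly decreasing from $L$ on and tends to $-\infty$. For large $N$ the first iteration gives a policy $(N,k_2)$, where $k_2$ does not depend on $N$. Part (a) applies from there.

(c) Consider first the initial policy $(I,i_2)$, with $L\ge i_2$ and $I\ge I_0$. By Lemma 2.2(a) and $g(j_1,j_2)\le g(I,i_2)$, the policy $(j_1,j_2)$ belongs to a fixed finite set of policies with positive saving. The saving of the next policy of algorithm 2 is at least as large, so Lemma 2.1 applies.

Next consider any fixed initial policy. This covers case (b) and the finitely many values $I<I_0$. The pair $(j_1,j_2)$ does not depend on $N$. If its saving is positive, Lemma 2.1 applies again. Otherwise the argument of (b) shows that, for large $N$, the next policy is $(N,k_2)$ with $k_2$ independent of $N$, and we are back in the first case. ∎

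REMARK 2.1. The computations in [LT] start from the policy $(N/2,0)$. From this policy algorithm 1 needs $(1+o(1))\,N\ln(\mu/\lambda)/(2\ln N)$ iterations. This is exponential in the number of digits of $N$, although all other data are fixed.
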